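# When Inter-Party Class Imbalance Can Replace Aligned Data: Identifiability and Class Capacity in Two-Block Latent Class Federations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), differences in class proportions between parties are usually treated as an obstacle. We prove that they can substitute for aligned and labeled data. We assume that features come in blocks that are independent given the class, that class-conditional laws are common to all parties, and that each party holds unlabeled samples of two blocks. The parties are then the edges of a multigraph, which we take to be connected. With equal class proportions, even two classes of full support cannot be identified. Our main result concerns generic proportions and generic laws on blocks with $r$ values. Unless the graph is a tree or has a single cycle of odd length, the largest number of classes identifiable up to relabeling is $\Theta(r\min\{\sigma,r\})$, where $\sigma$ is a Hall-type density of the graph. For integer $\sigma=o(r)$ it is $(1-o(1))\sigma r$, matching the parameter count. For linearly independent laws of full support, we show that identifiability holds exactly when a *cyclic imbalance* $\Delta$ is positive. For a fixed graph and well-conditioned models, $N$ unaligned samples per party and $n$ aligned labeled samples per class give optimal error of order $(1+n+N\Delta^2)^{-1/2}$.

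## I. Introduction

VFL trains a joint model from features held by different parties. It needs aligned samples, which are individuals recorded by all of them. Such samples are scarce, while every party has many unaligned and unlabeled ones. Guo et al. [1] observed that the class proportions of these samples differ from party to party, and called this *inter-party class imbalance*. Their method, Proto-EVFL, corrects for it and aims to recognize classes missing from the aligned data. Behind this lies a basic question: which classes can a federation learn from unaligned data alone, and how does imbalance affect the answer?

**Limitations of Existing Results.** The guarantee in [1] concerns convergence to a stationary point, so it does not say whether the classes are recoverable. Classical identifiability theorems need three conditionally independent blocks observed together [5], [6], or several populations observed on the same blocks [4]. In most experiments of [1], however, the features are cut into four parts and each party receives two. For general collections of pairs, the guarantees known to us assume a common class prior together with anchor-type conditions [8].

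**Proposed Approach.** We regard blocks as vertices and parties as edges. One party's data leave the classes ambiguous, and the ambiguity passes to its neighbors. If all parties have the same class proportions, it is consistent around every cycle and survives. If they differ, the cycles constrain it. We show that generically these constraints are about as strong as their number allows, even when there are far more classes than values per block.

**Main Contributions:** All results hold in the two-block model of Section III.

- We determine the number of generically identifiable classes for every connected network, up to an absolute constant. The leading constant is exact for integer density $\sigma=o(r)$ and for $\sigma\gg r\gg1$ (Theorem 2 and Corollary 1).
- For linearly independent laws on arbitrary feature spaces, we show that positive cyclic imbalance suffices for identifiability. It is also necessary when the likelihood ratios between classes are bounded (Theorem 1).
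- For a fixed network and well-conditioned finite models, we find the exchange rate between the two kinds of data. Up to constants, one unaligned sample per party is worth $\Delta^2$ aligned labeled samples per class (Theorem 3).

## II. Related Work

### A. Vertical Federated Learning

FedCVT [2] and FedHSSL [3] use unaligned samples through semi-supervised and self-supervised training. Proto-EVFL [1] adds class prototypes and estimated priors. All three start from some aligned data. Our identifiability results use none.

### B. Class Imbalance and Latent Classes

The closest earlier result is that of Hui and Walter [4], who identify two diagnostic tests from two populations with different prevalences. Their design is a network of two parallel edges. Recent work also exploits several unlabeled mixtures, all observed on the same features [9], [10]. Under a common prior, joint laws can be recovered from triples of variables [7], or from pairs under separability or sufficient scattering [8]. Our proof of Theorem 1(a) carries the classical simultaneous diagonalization argument [11] around closed walks. The graph condition that appears is that of the even-cycle matroid [12].

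### C. Tensor Identifiability

If all parties hold the same two blocks, their tables stack into a three-way tensor. Strong generic results are known in that case [13], [14], and we do not improve them. In a simple graph no two parties share a table, and those results do not apply.

Specializing points to coordinate subspaces is a standard device for secant varieties [15]. Our passage from local to global uniqueness uses a theorem of Massarenti and Mella [16]. The system in Lemma 3 resembles Whiteley's frame matrices [17], and links between secant varieties and graph rigidity are developed in [18].

## III. Problem Definition

Let $V$ be a finite set of feature blocks. Each party holds two distinct blocks $u,v$ and is written $e=uv$. The parties form a connected multigraph $G=(V,E)$.

**Assumption 1. (Conditional Independence)** Given the class $z\in\{1,\dots,Z\}$, the blocks are independent and block $v$ has law $a^v_z$. Features inside a block may be dependent.

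**Assumption 2. (Label Shift)** The laws $a_z^v$ do not depend on the party. Party $e$ has its own unknown class proportions $\pi^e_z>0$.

Party $e=uv$ thus draws its samples, independently of the other parties, from
$$P^e=\sum_{z=1}^Z\pi^e_z\,a^u_z\otimes a^v_z. \tag{1}$$
Write $\theta=(a,\pi)$ and $\Pi_e=\operatorname{diag}(\pi^e)$. If each block takes $r\ge2$ values, let $A_v$ be the $r\times Z$ matrix with columns $a_z^v$. Then $P^e=A_u\Pi_eA_v^{\top}$.

**Definition 1.** The parameter $\theta$ is *identifiable* if every $Z$-class parameter with the same laws $(P^e)_{e\in E}$ arises from $\theta$ by one permutation of the classes. Competing parameters may have zero proportions.

In that case the unaligned data determine the joint law $\bigotimes_v a^v_z$ of every class. Labels are needed only to name the classes.

**Definition 2.** A vector $\omega\in\mathbb R^E$ is *additive* if $\omega_{e}=\phi_u+\phi_v$ for all $e=uv$ and some $\phi\in\mathbb R^V$. Let $\Delta_{zz'}$ be the Euclidean distance from the log-odds vector $\omega^{zz'}=(\ln(\pi^e_z/\pi^e_{z'}))_{e}$ to the additive subspace. The *cyclic imbalance* is $\Delta=\min_{z\ne z'}\Delta_{zz'}$.

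Equal proportions give $\Delta=0$. On a 4-cycle, $\Delta_{zz'}=\frac12|\omega_1-\omega_2+\omega_3-\omega_4|$.

**Definition 3.** For blocks with $r$ values, the *class capacity* $Z^*(G,r)$ is the largest $Z$ for which all parameters outside a proper algebraic subset are identifiable. Let $m(U)$ be the number of parties holding a block in $U$. The *density* of $G$ is
$$\sigma=\min_{\emptyset\ne U\subseteq V}\frac{m(U)}{|U|}.$$

A $D$-regular network has $\sigma=D/2$. By Hall's theorem, for an integer $\kappa\le\sigma$ we can assign to each block $\kappa$ of its incident edges, with no edge assigned twice. We say that the block *owns* these edges.

## IV. Methodology

### A. Overview

Section IV-B treats linearly independent classes, where all ambiguity is a change of basis. Section IV-C proves the main theorem, in which the classes may be linearly dependent. Section IV-D makes the first result quantitative.

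### B. Cyclic Imbalance Criterion

**Theorem 1.** Under Assumptions 1–2, with $Z\ge2$ and arbitrary measurable feature spaces, the following hold.

(a) If $a^v_1,\dots,a_Z^v$ are linearly independent for every $v$ and $\Delta>0$, then $\theta$ is identifiable.

(b) Suppose that $\Delta_{zz'}=0$ for some $z\ne z'$, that $a^v_z\le Ca^v_{z'}$ for all $v$ and some finite $C$, and that $a^v_z\ne a^v_{z'}$ for some $v$. Then $\theta$ is not identifiable.

We need two lemmas. For a walk $w=(e_1,\dots,e_l)$, put $\operatorname{alt}_w(\omega)=\omega_{e_1}-\omega_{e_2}+\omega_{e_3}-\cdots$.

**Lemma 1.** Let $\omega$ be at distance $d$ from the additive subspace, and let $u\in V$. Some closed walk $w$ at $u$, of even length at most $4|V|$, has $|\operatorname{alt}_w(\omega)|\ge d/\sqrt{|E|}$.

**Proof.** Let $\beta$ be the maximum of $|\operatorname{alt}_w(\omega)|$ over such walks. For each $v$, fix a shortest even walk and a shortest odd walk from $u$ to $v$, whenever these exist. Their lengths are below $2|V|$. Call their alternating sums $s_0(v)$ and $s_1(v)$.

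For $e=vv'$, follow the even walk to $v$, cross $e$, and return along the odd walk to $v'$. This gives
$$|\omega_e+s_0(v)-s_1(v')|\le\beta.$$
If $G$ is bipartite, put $\phi=-s_0$ on the side of $u$ and $\phi=s_1$ on the other side. Otherwise the inequality holds in both directions of $e$, and we put $\phi=(s_1-s_0)/2$. In both cases $|\omega_e-\phi_v-\phi_{v'}|\le\beta$ for all $e$, so $d\le\beta\sqrt{|E|}$. ∎

**Lemma 2.** Suppose that $\pi_1^e/\pi_2^e=\alpha_u\alpha_v$ for all $e=uv$, with $\alpha_v>0$, and that $a_1^v\le Ca_2^v$ for all $v$. For small $s\ge0$, set
$$g_1^v=\alpha_v\cos s\;a_1^v+\sin s\;a_2^v,\qquad g_2^v=-\alpha_v\sin s\;a_1^v+\cos s\;a_2^v .$$
For $k=1,2$, let $\mu_k^v(s)$ be the total mass of $g_k^v$, and define
$$a_k^v(s)=g_k^v/\mu_k^v(s),\qquad \pi^e_k(s)=\pi_2^e\,\mu_k^u(s)\,\mu_k^v(s).$$
Leave the other classes unchanged. This is a valid parameter, equal to $\theta$ at $s=0$, whose laws $P^e$ do not depend on $s$. Moreover,
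$$a_1^v(s)-a_1^v=\frac{\sin s}{\mu_1^v(s)}\,(a_2^v-a_1^v). \tag{2}$$

**Proof.** The measures $g^v_k$ are nonnegative with positive mass for small $s$. The cross terms cancel in
$$g_1^u\otimes g_1^v+g_2^u\otimes g_2^v=\alpha_u\alpha_v\,a_1^u\otimes a_1^v+a_2^u\otimes a_2^v .$$
Multiplying by $\pi_2^e$ shows that $P^e$ is unchanged. Comparing total masses shows that the new proportions sum to one. Equation (2) follows from $\mu_1^v=\alpha_v\cos s+\sin s$. ∎

**Proof for Theorem 1.** Part (b) follows from Lemma 2, since (2) takes infinitely many values.

For (a), let $\tilde\theta$ give the same laws. For $e=uv$, the measures $P^e(\cdot\times B)$ span the $Z$-dimensional space generated by the $a^u_z$. They also lie in the span of the $Z$ measures $\tilde a^u_k$. Hence $\tilde a^u_k=\sum_zT_u(z,k)a^u_z$ for an invertible matrix $T_u$ whose columns sum to one.

The products $a^u_z\otimes a^v_{z'}$ are linearly independent, so
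$$\Pi_e=T_u\tilde\Pi_eT_v^\top. \tag{3}$$
In particular, $\tilde\Pi_e$ is invertible. For consecutive edges $e=uv$ and $e'=vu'$, we get $\Pi_e\Pi_{e'}^{-1}=T_u\tilde\Pi_e\tilde\Pi_{e'}^{-1}T_{u'}^{-1}$. Along an even closed walk $w$ at $u$, these identities telescope to
$$D_wT_u=T_u\tilde D_w,\qquad D_w=\Pi_{e_1}\Pi_{e_2}^{-1}\cdots\Pi_{e_{2l-1}}\Pi_{e_{2l}}^{-1}. \tag{4}$$

Suppose a column of $T_u$ has nonzero entries in rows $z\ne z'$. Then (4) gives $D_w(z)=D_w(z')$ for every $w$. This means $\operatorname{alt}_w(\omega^{zz'})=0$, so Lemma 1 gives $\Delta_{zz'}=0$, a contradiction.

Every $T_u$ is therefore a permutation matrix. Since $\Pi_e$ is diagonal and invertible, (3) forces $T_u=T_v$ on each edge. Connectivity completes the proof. ∎

The proof is constructive for finite blocks. Restrict each table $P^e$ to its row and column spaces, and multiply tables and inverse tables alternately along $w$. The product is $A_uD_wA_u^{-1}$ on the column space of $A_u$. The common eigenvectors of these products are the laws $a^u_z$, up to scale.

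### C. Class Capacity

When $Z>r$, the matrices $A_v$ have no left inverse and the argument above fails. Many more classes are nevertheless identifiable.

**Theorem 2.** Under Assumptions 1–2, let every block take $r\ge2$ values.

(a) $Z^*(G,r)\le \dfrac{\sigma r^2}{r-1+\sigma}$.

(b) Let $\kappa$ and $t$ be integers with $2\le\kappa\le\sigma$, $1\le t\le r$ and $(\kappa-1)t\le(r-t)^2$. Then generic parameters are identifiable for every $Z<\kappa t$.

**Corollary 1.** If $G$ is a tree, or has exactly one cycle and that cycle is odd, then $Z^*=1$. For every other connected $G$,
$$\tfrac1{12}\,r\min\{\sigma,r\}\le Z^*\le r\min\{\sigma,r\}
\qquad\text{and}\qquad
Z^*\ge\lfloor\sigma\rfloor\, r\left(1-3\sqrt{\lfloor\sigma\rfloor/r}\right).$$
If $r\to\infty$ and $\sigma/r\to\infty$, then $Z^*=(1-o(1))r^2$.

These bounds are uniform in the size of the network. The effect can be entirely global. In a $2k$-regular network of girth $g$, a coalition of fewer than $g$ parties forms a forest and cannot identify two generic classes. For fixed $k$, the whole federation identifies $(1-o(1))kr$ classes.

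We first show that the derivative of (1) is injective at a specially chosen point, and then pass to global uniqueness. Throughout the proof we work over $\mathbb C$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear pairing. The graph enters mainly through the next lemma.

**Lemma 3.** Let $2\le\kappa\le\sigma$. For generic $p^e,q^e\in\mathbb C^\kappa$, the system
$$\langle p^e,\xi^u\rangle+\langle q^e,\zeta^v\rangle=0,\qquad \langle p^e,\xi^v\rangle+\langle q^e,\zeta^u\rangle=0\qquad(e=uv\in E) \tag{5}$$
in the unknowns $\xi^v,\zeta^v\in\mathbb C^\kappa$ has only the zero solution.

**Proof.** For a nonzero candidate $\Xi=(\xi^v,\zeta^v)_v$, let $d_e$ be the dimension of the span of $(\xi^u,\zeta^v)$ and $(\xi^v,\zeta^u)$. Then (5) imposes exactly $d_e$ linear conditions on $(p^e,q^e)$.

Partition the candidates into finitely many constructible strata, according to the numbers $d_e$ and to which of the vectors $\xi^v,\zeta^v$ vanish. Each stratum $\mathcal S$ is invariant under scaling. Suppose that
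$$\dim\mathcal S\le\sum_e d_e. \tag{6}$$
The set of triples $([\Xi],p,q)$ satisfying (5), with $[\Xi]\in\mathbb P\mathcal S$, then has dimension at most
$$\dim\mathcal S-1+2\kappa|E|-\sum_ed_e<2\kappa|E|.$$
So a generic $(p,q)$ has no solution in $\mathcal S$.

To prove (6), call a vertex *full* if $\xi^v\ne0$ and $\zeta^v\neq0$. An edge $e=uv$ with $u$ full has $d_e=2$, unless $\xi^v=\lambda\xi^u$ and $\zeta^v=\lambda^{-1}\zeta^u$ for some $\lambda\ne0$. In that case $d_e=1$, the vertex $v$ is also full, and we call $e$ *tight*.

Group the full vertices into connected components under tight edges. A component with $h$ vertices contributes at most $2\kappa+h-1$ to $\dim\mathcal S$: one vertex is free, and each edge of a spanning tree adds one scalar. We charge every contribution to owned edges, so that no edge is charged twice.

- A vertex with exactly one nonzero vector contributes at most $\kappa$. It owns $\kappa$ edges, each with $d_e\ge1$.
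- A component with $h=1$ contributes at most $2\kappa$. It owns $\kappa$ edges, each with $d_e=2$.
- A component with $h\ge3$ owns $\kappa h$ edges with $d_e\ge1$. We have $\kappa h\ge2\kappa+h-1$, because $(\kappa-1)(h-2)\ge1$.
- A component with $h=2$ contributes at most $2\kappa+1$ and owns $2\kappa$ edges. This suffices if one of those edges is not tight.

So (6) holds unless some two-vertex component $\{u,v\}$ owns only tight edges. These are then $2\kappa$ parallel edges between $u$ and $v$. Their vectors $(p^e,q^e)\in\mathbb C^{2\kappa}$ are generically independent, so they cannot all annihilate the nonzero vector $(\xi^u,\zeta^v)$. Such strata also contain no solution for generic $(p,q)$. ∎

Let $W=\bigoplus_{e}\mathbb C^r\otimes\mathbb C^r$, and let $X\subset W$ be the Zariski closure of the set of points $(\pi^e\,a^u\otimes a^v)_{e=uv}$. This is an irreducible cone that spans $W$. The data (1) are a sum of $Z$ points of $X$, one for each class.

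Rescaling $a^v$ can be absorbed into $\pi$, so $\dim X\le|E|+(r-1)|V|$. The tangent space at a general point consists of the vectors
$$\Big(y^e\,a^u\otimes a^v+\pi^e\,(x^u\otimes a^v+a^u\otimes x^v)\Big)_{e=uv}, \tag{7}$$
where $y^e\in\mathbb C$ and $x^v$ ranges over a complement of the line $\mathbb Ca^v$.

**Proposition 1.** Under the conditions of Theorem 2(b), the tangent spaces of $X$ at $\kappa t$ general points are linearly independent.

**Proof.** Rank is lower semicontinuous. It therefore suffices to find one choice of $\kappa t$ parameter sets for which the sum of the maps (7) is injective.

Write $\mathbb C^r=\operatorname{span}(f_1,\dots,f_t)\oplus R$, with $\dim R=r-t$. Index the classes by pairs $(i,k)$ with $i\le t$ and $k\le\kappa$. Take
$$a^v_{ik}=f_i+b^v_{ik},\qquad x^v_{ik}=\sum_{j\ne i}x^v_{ik}(j)\,f_j+\rho^v_{ik},\qquad b^v_{ik},\ \rho^v_{ik}\in R .$$
Suppose that the sum of the vectors (7) over all classes is zero.

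*Step 1: different groups.* Fix $i\neq j$, and put
$$\xi^v=(x^v_{jk}(i))_k,\quad \zeta^v=(x^v_{ik}(j))_k,\quad p^e=(\pi^e_{jk})_k,\quad q^e=(\pi^e_{ik})_k .$$
The coefficients of $f_i\otimes f_j$ and $f_j\otimes f_i$ on edge $e$ give exactly the equations (5). By Lemma 3, for generic $\pi$ all the coordinates $x^v_{ik}(j)$ vanish.

*Step 2: the remaining unknowns.* On each edge $e=uv$, the remaining coefficients give
$$\sum_k y^e_{ik}=0\qquad\text{for each } i, \tag{8}$$
$$\sum_k\big(y^e_{ik}b^{v'}_{ik}+\pi^e_{ik}\rho^{v'}_{ik}\big)=0\qquad\text{for each } i \text{ and } v'\in\{u,v\}, \tag{9}$$
$$\sum_{i,k}\Big(y^e_{ik}\,b^u_{ik}\otimes b^v_{ik}+\pi^e_{ik}\big(\rho^u_{ik}\otimes b^v_{ik}+b^u_{ik}\otimes\rho^v_{ik}\big)\Big)=0. \tag{10}$$
The condition that (8)–(10) force $y=0$ and $\rho=0$ is Zariski open in $(\pi,b)$. We show that it can be met.

Let each vertex give its $\kappa$ owned edges the colors $1,\dots,\kappa$, and color any other edges arbitrarily. Every vertex then sees every color. On an edge $e$ of color $c$, set $\pi^e_{ik}=1$ for $k=c$ and $\pi^e_{ik}=0$ otherwise.

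Equation (9) now reads $\rho^{v'}_{ic}=-\sum_ky^e_{ik}b^{v'}_{ik}$. Substituting in (10) and using (8) gives
$$\sum_i\sum_{k\ne c}y^e_{ik}\,(b^u_{ik}-b^u_{ic})\otimes(b^v_{ik}-b^v_{ic})=0 .$$
This sum contains $(\kappa-1)t\le(\dim R)^2$ tensors. For a fixed edge their factors can be chosen freely, so they can be made distinct basis tensors of $R\otimes R$. Hence, for generic $b$, they are independent on every edge.

It follows that $y^e_{ik}=0$ for $k\ne c$, and (8) gives $y^e_{ic}=0$. Then (9) gives $\rho^{v'}_{ic}=0$ at both ends of $e$. Since every vertex sees every color, $\rho=0$.

Steps 1 and 2 each hold on a nonempty Zariski-open set of $(\pi,b)$. The two sets intersect, which proves the proposition. ∎

**Lemma 4. (Theorem 1.5 in [16])** Let $X$ be an irreducible closed complex cone that spans its ambient space. Suppose that the Gauss map of $\mathbb PX$, which sends a smooth point to its tangent space, is generically finite. Suppose also that the tangent spaces at $Z+1$ general points of $X$ are linearly independent. Then a general sum of $Z$ points of $X$ has only one such representation, up to order.

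By Terracini's lemma, the independence hypothesis is equivalent to the two numerical hypotheses in [16]: that $\mathbb PX$ is not $(Z+1)$-defective, and that $(Z+1)\dim X$ is at most the ambient dimension.

**Proposition 2.** For connected $G$ and $r\ge2$, the Gauss map of $\mathbb PX$ is generically injective.

**Proof.** The projection of (7) to edge $e$ is $a^u\otimes\mathbb C^r+\mathbb C^r\otimes a^v$. Its annihilator is $(a^u)^\perp\otimes(a^v)^\perp$, so it determines the lines through $a^u$ and $a^v$. Two general points with the same tangent space can therefore be written with the same vectors $a^v$, and with weights $\pi$ and $\pi'$.

Fix $v$ and $x\notin\mathbb Ca^v$. Take the tangent vector at the first point with $x^v=x$ and all other variables zero. Express it at the second point, with $x^v=x'$, and reduce the $v$-factor modulo $a^v$. This gives $\pi^ex\equiv\pi'^ex'$ for every edge $e$ at $v$.

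So $\pi^e/\pi'^e$ is the same on all edges at $v$. By connectivity it is constant, and the two points are proportional. ∎

**Proof for Theorem 2.** For (a), fix $U\subseteq V$. Vary only the laws of the blocks in $U$ and the proportions of the parties that hold them. These are $Z(r-1)|U|+(Z-1)m(U)$ parameters, and they affect at most $(r^2-1)m(U)$ free table entries.

If the first number is larger, the derivative of (1) has a kernel everywhere. By the constant rank theorem, generic fibers then have positive dimension. Generic identifiability thus requires $Z\big((r-1)|U|+m(U)\big)\le r^2m(U)$. Taking the set $U$ that attains $\sigma$ proves (a).

For (b), let $Z+1\le\kappa t$. Propositions 1 and 2 and Lemma 4 show that generic complex parameters give a unique decomposition into $Z$ points of $X$.

Uniqueness is preserved when a vector $a^v_z$ is rescaled and the factor is absorbed into $\pi$. It is also preserved when all weights of one party are rescaled, because this is a linear automorphism of $X$. So uniqueness remains generic after we normalize every $a^v_z$ and every $\pi^e$ to sum to one. Positive real parameters are Zariski dense among the normalized ones.

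Finally, the point $(\pi^e_z\,a^u_z\otimes a^v_z)_e$ determines the proportions and the normalized laws of class $z$. This proves (b). ∎

**Proof for Corollary 1.** The additive subspace has dimension $|V|-1$ if $G$ is bipartite, and $|V|$ otherwise. It equals $\mathbb R^E$ exactly for the exceptional graphs. For those graphs, Theorem 1(b) gives $Z^*=1$.

For any other graph, $\Delta>0$ generically, so Theorem 1(a) gives $Z^*\ge r$. Such a graph contains a cycle, so $\sigma\ge1$ and Theorem 2(a) gives the upper bound. This settles the case $\sigma<2$.

For $k=\lfloor\sigma\rfloor\ge2$, apply Theorem 2(b) in three ways.

- Take $t=\lfloor r/2\rfloor$ and $\kappa=\min\{k,t+1\}$. Then $Z^*\ge\kappa t/2\ge r\min\{\sigma,r\}/12$.
- Take $\kappa=k$ and $t=r-\lceil\sqrt{kr}\,\rceil$. Then $Z^*\ge kr(1-3\sqrt{k/r})$. This bound is trivial if $t\le0$.
- If $r\to\infty$ and $k/r\to\infty$, take $t=\lceil r^2/(k-1)\rceil=o(r)$ and $\kappa=\lfloor(r-t)^2/t\rfloor+1\le k$. Then $Z^*\ge(r-t)^2$. ∎

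### D. Sample Complexity Analysis

Suppose each party has $N$ unaligned unlabeled samples, and the federation also has $n\ge0$ aligned labeled samples of each class. Let $Z\ge2$.

**Assumption 3. (Conditioning)** Every block takes $r$ values. All entries of the $A_v$ and the $\pi^e$ are at least $\gamma>0$, and each $A_v$ has $Z$-th singular value at least $\gamma$. We denote this parameter set by $\Theta_\gamma$.

Let $\operatorname{dist}(\theta,\theta')$ be $\max_{v,z}\|a^v_z-a'^v_z\|$, minimized over a common relabeling of the classes. Norms are Euclidean. In this subsection, all constants depend only on $G$, $Z$, $r$ and $\gamma$.

**Theorem 3.** Under Assumptions 1–3, put $\varepsilon(\theta)=(1+n+N\Delta(\theta)^2)^{-1/2}$.

(a) One estimator, which does not know $\Delta$, satisfies $\mathbb E\operatorname{dist}(\hat\theta,\theta)\le C\varepsilon(\theta)$ for all $\theta\in\Theta_\gamma$.

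(b) For every $\theta\in\Theta_{2\gamma}$ there is $\theta'\in\Theta_\gamma$, with $\Delta(\theta)/2\le\Delta(\theta')\le2\Delta(\theta)$, such that every estimator has expected error at least $c\,\varepsilon(\theta)$ at $\theta$ or at $\theta'$.

**Proposition 3.** Let $\theta,\tilde\theta\in\Theta_\gamma$, with $\Delta=\Delta(\theta)>0$ and $\delta=\max_e\|P^e-\tilde P^e\|$. Then $\operatorname{dist}(\theta,\tilde\theta)\le C\delta/\Delta$.

**Proof.** We may assume that $\delta/\Delta$ is below a small constant, since otherwise the bound is trivial. As $\Delta$ is bounded on $\Theta_\gamma$, $\delta$ is small too.

Multiplying $\tilde P^e=P^e+O(\delta)$ by a right inverse of $\tilde\Pi_e\tilde A_v^\top$ shows that
$$\tilde A_u=A_uT_u+O(\delta),\qquad T_u=A_u^{+}\tilde A_u .$$
So $T_u$ and $T_u^{-1}$ are bounded, and the columns of $T_u$ sum to $1+O(\delta)$. Equation (3) holds up to $O(\delta)$, and so does (4) for walks of length at most $4|V|$. Entrywise,
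$$|D_w(z)-\tilde D_w(k)|\,|T_u(z,k)|=O(\delta).$$

Let $z_k$ be the row of the largest entry of column $k$ in absolute value. That entry is bounded away from zero, so $\tilde D_w(k)=D_w(z_k)+O(\delta)$. For $z\ne z_k$, Lemma 1 supplies a walk with $|D_w(z)-D_w(z_k)|\ge c\Delta$. Hence $T_u(z,k)=O(\delta/\Delta)$.

Since $T_u^{-1}$ is bounded, $T_u$ is within $O(\delta/\Delta)$ of a permutation matrix. The approximate form of (3) forces adjacent blocks to have the same permutation. ∎

**Proof for Theorem 3.** For (a), let $\hat P^e$ and $\hat A_v$ be the empirical tables from the unaligned and the aligned samples. Let $\hat\theta$ minimize
$$\mathcal L=\sqrt N\max_e\|P^e-\hat P^e\|+\sqrt n\max_v\|A_v-\hat A_v\|$$
over $\Theta_\gamma$. At the true parameter, $\mathbb E\mathcal L(\theta)\le C$. The triangle inequality and Proposition 3 give
$$\operatorname{dist}(\hat\theta,\theta)\le C\,\mathcal L(\theta)\min\big\{n^{-1/2},\,(\Delta\sqrt N)^{-1}\big\}.$$
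Together with $\operatorname{dist}\le2$, this proves (a).

For (b), suppose that classes 1 and 2 attain $\Delta$. Let $\bar\omega$ be the additive projection of $\omega^{12}$. Define $\bar\pi^e$ by changing the log-odds of these two classes to $\bar\omega_e$, keeping their total mass fixed. Put $\eta_e=\pi^e_1-\bar\pi_1^e$, so that $\|\eta\|\le\Delta$.

Apply Lemma 2 to $(a,\bar\pi)$. The factors $\alpha_v$ can be taken between two positive constants, because $\omega^{12}$ is bounded. Define $\theta(s)$ to have the laws $a(s)$ and the proportions
$$\pi^e_1(s)=\bar\pi_1^e(s)+\eta_e,\qquad \pi_2^e(s)=\bar\pi^e_2(s)-\eta_e .$$
For $s$ below a small constant, $\theta(s)\in\Theta_\gamma$. By (2), $\operatorname{dist}(\theta(s),\theta)\ge cs$.

The part of $P^e$ weighted by $\bar\pi^e(s)$ does not move, so $\|P^e(s)-P^e\|=O(|\eta_e|s)$. All cell probabilities are bounded below. The Kullback–Leibler divergence between the two full experiments is therefore $O((n+N\Delta^2)s^2)$. Take $\theta'=\theta(s)$ with $s=c'\varepsilon(\theta)$ for a small constant $c'$. Le Cam's two-point bound gives the error claim.

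Finally, for $k=1,2$,
$$\ln\frac{\pi^e_k(s)}{\pi^e_k}=\ln\frac{\mu^u_k(s)}{\mu^u_k(0)}+\ln\frac{\mu^v_k(s)}{\mu^v_k(0)}+O(|\eta_e|s).$$
The first two terms form an additive vector. So every $\Delta_{zz'}$ changes by $O(s\Delta)$, which gives the claim about $\Delta(\theta')$. ∎

## V. Discussions

**Fractional density.** The floor in Corollary 1 cannot be removed.

**Proposition 4.** Suppose that blocks $u$ and $v$ are joined by exactly one party $e_0$, and that each is held by exactly $k\ge1$ other parties. Then $Z^*\le kr$.

**Proof.** Let $Z>kr$ and let the parameters be generic. Choose a nonzero $x\in\mathbb R^Z$ with $A_{u'}\Pi_ex=0$ for the $k$ other parties $e=uu'$. Choose $y$ in the same way at $v$. Put $\alpha=A_u\Pi_{e_0}y$ and $\beta=A_v\Pi_{e_0}x$.

If $\alpha=0$, adding any small matrix $hy^\top$ to $A_v$ preserves all tables. Otherwise make the replacements
$$A_u\to A_u+s\,\alpha x^\top,\qquad A_v\to A_v-\frac{s}{1+s\,x^\top\Pi_{e_0}y}\,\beta y^\top .$$
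Direct multiplication shows that all tables are again preserved. The vector $x$ has at least two nonzero entries, and $\alpha$ is proportional to at most one column of $A_u$. So some column changes direction.

In both cases, normalizing the columns and absorbing the factors into $\pi$ gives a continuum of parameters with the same data. ∎

Attach such a pair to a core of two blocks joined by $4k+2$ parties. The resulting network has $\sigma=k+\frac12$, but $Z^*=(1-o(1))kr$.

**Limitations.** We do not determine the leading constant of $Z^*$ for general fractional $\sigma$, or when $\sigma$ is comparable to $r$. Theorem 2 concerns generic parameters and gives no efficient algorithm for $Z>r$. The constants in Theorem 3 depend on the network and on the conditioning. All results need overlapping feature sets and conditional independence between blocks, which is an idealization for data such as image quadrants.

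## VI. Conclusion

In the two-block latent class model, parties with identical class proportions cannot identify two distinct classes of full support from unaligned data. With generic proportions, every connected network other than a tree or a graph with one odd cycle identifies $\Theta(r\min\{\sigma,r\})$ generic classes without any aligned or labeled sample. For well-conditioned, linearly independent classes, the useful part of the imbalance is the non-additive part of the log-odds, and its square sets the value of an unaligned sample.

## References

[1] W. Guo et al., "Proto-EVFL: Enhanced vertical federated learning via dual prototype with extremely unaligned data," arXiv:2507.22488, 2025.

[2] Y. Kang, Y. Liu, and X. Liang, "FedCVT: Semi-supervised vertical federated learning with cross-view training," *ACM Trans. Intell. Syst. Technol.*, vol. 13, 2022.

[3] Y. He et al., "A hybrid self-supervised learning framework for vertical federated learning," arXiv:2208.08934, 2022.

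[4] S. L. Hui and S. D. Walter, "Estimating the error rates of diagnostic tests," *Biometrics*, vol. 36, 1980.

[5] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, 1977.

[6] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, vol. 37, 2009.

[7] N. Kargas, N. D. Sidiropoulos, and X. Fu, "Tensors, learning, and 'Kolmogorov extension' for finite-alphabet random vectors," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[8] S. Ibrahim and X. Fu, "Recovering joint probability of discrete random variables from pairwise marginals," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[9] T. Kanamori, Y. Hirose, and S. Yamamoto, "Identifiability and estimation for unlabeled finite mixtures under marginal independence," arXiv:2606.07914, 2026.

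[10] R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen, and V. Piuri, "Multiclass classification without labels via posterior simplex geometry," arXiv:2607.24943, 2026.

[11] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[12] M. Doob, "An interrelation between line graphs, eigenvalues, and matroids," *J. Combin. Theory Ser. B*, vol. 15, 1973.

[13] V. Strassen, "Rank and optimal computation of generic tensors," *Linear Algebra Appl.*, vol. 52/53, 1983.

[14] C. Bocci, L. Chiantini, and G. Ottaviani, "Refined methods for the identifiability of tensors," *Ann. Mat. Pura Appl.*, vol. 193, 2014.

[15] H. Abo, G. Ottaviani, and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[16] A. Massarenti and M. Mella, "Bronowski's conjecture and the identifiability of projective varieties," *Duke Math. J.*, vol. 173, 2024.

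[17] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[18] J. Cruickshank, F. Mohammadi, A. Nixon, and S. Tanigawa, "Identifiability of points and rigidity of hypergraphs under algebraic constraints," arXiv:2305.18990, 2023.
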